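# A Short Proof of the Game Redesign Theorems for No-regret Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In game redesign, a designer pays to alter the losses of a repeated game so that no-regret players settle on an action profile of the designer's choice. Ma, Wu and Zhu gave two algorithms, the interior design and the boundary design, that secure the target in $T-o(T)$ rounds at total cost $o(T)$. We derive both of their main theorems from one deterministic lemma whose proof takes a few lines. The algorithms, the assumptions and the rates are unchanged, including the dependence on the number of players. The lemma holds on every sequence of plays and removes an additive error term from the original boundary analysis. The same argument shows when the randomized discrete design has sublinear cost.

**Keywords:** Game Redesign, No-regret Learning, Dominant Strategy, Simplified Proof

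## 1 Introduction

Take a finite game with loss function $\ell^o$, repeated for $T$ rounds by $M$ no-regret learners who each see only their own losses. An outsider may dislike where such play leads. In the volunteer's dilemma, for instance, everyone prefers to leave the work to someone else, while the outsider may want all of them to help.

Ma, Wu and Zhu [4] let this outsider, the designer, pay to change the losses in order to promote a target profile $a^\dagger$. They proved two main theorems. Their Theorem 4 assumes that the losses at $a^\dagger$ lie strictly inside the permitted range. Their Theorem 8 allows any target, and makes it dominant by a gap that shrinks over time. Related arguments appear in two lines of work:

- **Incentives.** Paying to make a target dominant goes back at least to Monderer and Tennenholtz [6]. Zhang et al. [8, Theorem 4.2] steer no-regret players in this way, and theirs is the shortest related proof we know. It treats a different design: the target is a Nash equilibrium, and the gap is a constant tuned to the horizon.
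- **Reward poisoning.** Regret bounds are converted into bounds on non-target play in single-agent [7] and multi-agent [3] reinforcement learning. Ma and Zhou [5] apply the shrinking gap of [4] to adversarial bandits, and their bound carries the same additive error term as the one in [4].

Dividing regret by a gap to count suboptimal plays is standard [1], and it is also the principle of [4] and [8]. We claim neither that principle nor the algorithms. Our contribution is to remove most of the computation around them, using two observations:

1. Both algorithms are instances of one affine formula in the indicators of deviation from the target. The properties of the redesigned game can be read off this formula without further case analysis.
2. A shrinking gap is never smaller than its final value. This replaces the central estimate in [4], which consists of a rearrangement, two integral comparisons and Bernoulli's inequality, and it gives a stronger conclusion.

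Sections 4.1–4.3 contain the complete proof, which uses no outside result.

## 2 The Game Redesign Problem

We use the model of [4]. There are $M\ge2$ players with finite action sets $\mathcal A_1,\dots,\mathcal A_M$. (The condition $M\ge 2$ is implicit in [4], whose bounds divide by $M-1$.) The original game assigns to each profile $a$ a loss vector $\ell^o(a)\in[L,U]^M$, where $L<U$. The designer knows $\ell^o$ and fixes an arbitrary target $a^\dagger$.

> **Protocol.** In each round $t=1,\dots,T$:
>
> 1. The designer commits to a game $\ell^t$ with values in $[L,U]^M$.
> 2. The players draw their actions, which make up the profile $a^t$.
> 3. Each player $i$ is shown $\ell_i^t(a^t)$.
> 4. The designer is charged $C(\ell^o,\ell^t,a^t)$.

The designer is judged by the number of target plays and by the total cost,
$$
N^T(a^\dagger)=\sum_{t=1}^T\mathbf 1[a^t=a^\dagger],\qquad C^T=\sum_{t=1}^T C(\ell^o,\ell^t,a^t).
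$$

**Assumption 1.** There are constants $\eta$ and $p\ge1$ such that $0\le C(\ell^o,\ell^t,a)\le\eta\|\ell^o(a)-\ell^t(a)\|_p$ for all $t$ and $a$.

## 3 Assumptions on the Players: No-Regret Learning

Write $a_{-i}$ for the actions of everyone other than $i$.

**Definition 1 (Regret).** The regret of player $i$ is
$$
R_i^T=\max_{b\in\mathcal A_i}\sum_{t=1}^T\big(\ell_i^t(a^t)-\ell_i^t(b,a_{-i}^t)\big).\tag{1}
$$

**Assumption 2 (No-regret players).** There are constants $B$ and $\alpha\in[0,1)$ such that $\mathbf E[R_i^T]\le BT^\alpha$ for every $i$.

This is the $O(T^\alpha)$ assumption of [4] with its constant named. For example, EXP3.P satisfies it with $\alpha=1/2$ [1, Theorem 3.4].

## 4 Game Redesign Algorithms and Their Analysis

### 4.1 Two Algorithms, One Formula

Let $u=\ell^o(a^\dagger)$. Fix $\rho>0$ and a vector $v\in[L+\rho,U-\rho]^M$. With $d(a)$ the number of players $j$ for whom $a_j=a_j^\dagger$, the basic game of [4] is
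$$
g_i^v(a)=\begin{cases}v_i-\big(1-\frac{d(a)}M\big)\rho&\text{if }a_i=a_i^\dagger,\\[2pt] v_i+\frac{d(a)}M\rho&\text{if }a_i\ne a_i^\dagger.\end{cases}
$$

> **Algorithm 1 (Interior Design [4]).** Provided that $u\in[L+\rho,U-\rho]^M$, use $\ell^t=g^u$ in every round.

> **Algorithm 2 (Boundary Design [4]).** Given $v$ and $\epsilon\in(0,1-\alpha]$, use $\ell^t(a)=(1-w_t)u+w_t\,g^v(a)$, where $w_t=t^{\alpha+\epsilon-1}$.

Put $x_i(a)=\mathbf 1[a_i\ne a_i^\dagger]$, and let $\bar x(a)$ be the average of $x_1(a),\dots,x_M(a)$. Since $d(a)/M=1-\bar x(a)$, both branches of $g_i^v$ equal $v_i+\rho(x_i-\bar x)$. Hence both algorithms have the form
$$
\ell_i^t(a)=(1-w_t)\,u_i+w_t\Big(v_i+\rho\big(x_i(a)-\bar x(a)\big)\Big),\tag{2}
$$
where Algorithm 1 is the case $v=u$, $w_t=1$. Set $\gamma=(1-1/M)\rho$, so that $\gamma\ge\rho/2$.

**Lemma 1.** Let $1\ge w_1\ge\dots\ge w_T>0$. The losses (2) lie in $[L,U]$, and every sequence of plays satisfies
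$$
T-N^T(a^\dagger)\le\frac1{\gamma w_T}\sum_{i=1}^M R_i^T,\tag{3}
$$
$$
C^T\le\eta(U-L)M^{1/p}\big(T-N^T(a^\dagger)\big)+\eta\|u-v\|_p\sum_{t=1}^T w_t.\tag{4}
$$

*Proof.* As $|x_i-\bar x|\le1$, the loss (2) is a convex combination of two points of $[L,U]$.

If player $i$ switches from $a_i$ to $a_i^\dagger$, then $x_i$ falls by $x_i(a)$ and $\bar x$ falls by $x_i(a)/M$, so her loss falls by $\gamma w_t x_i(a)$. Taking $b=a_i^\dagger$ in (1) gives
$$
\sum_{i=1}^M R_i^T\;\ge\;\gamma\sum_{t=1}^T w_t\sum_{i=1}^M x_i(a^t)\;\ge\;\gamma w_T\big(T-N^T(a^\dagger)\big),
$$
because $w_t\ge w_T$ and every non-target round has a deviating player. This is (3).

A non-target round costs at most $\eta(U-L)M^{1/p}$, since both loss vectors lie in $[L,U]^M$. A target round costs at most $\eta w_t\|u-v\|_p$, since $\ell^o(a^\dagger)-\ell^t(a^\dagger)=w_t(u-v)$. Summing over rounds gives (4). ∎

The two theorems follow by substitution. The proofs display all constants hidden by $O(\cdot)$.

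### 4.2 Interior Design

**Theorem 1** (Theorem 4 of [4]). Under Assumptions 1 and 2, Algorithm 1 yields
$$
\mathbf E[N^T(a^\dagger)]=T-O(MT^\alpha),\qquad \mathbf E[C^T]=O\big(\eta M^{1+1/p}T^\alpha\big).
$$

*Proof.* Take expectations in Lemma 1 with $v=u$ and $w_t=1$:
$$
T-\mathbf E[N^T(a^\dagger)]\le\frac B\gamma MT^\alpha,\qquad \mathbf E[C^T]\le\eta(U-L)\frac B\gamma M^{1+1/p}T^\alpha.\qquad∎
$$

### 4.3 Boundary Design

**Theorem 2** (Theorem 8 of [4]). Under Assumptions 1 and 2, for any target and any $\epsilon\in(0,1-\alpha]$, Algorithm 2 yields
$$
\mathbf E[N^T(a^\dagger)]=T-O(MT^{1-\epsilon}),\qquad \mathbf E[C^T]=O\big(M^{1+1/p}T^{1-\epsilon}+M^{1/p}T^{\alpha+\epsilon}\big).
$$

*Proof.* The weights $w_t=t^{\alpha+\epsilon-1}$ start at $1$, do not increase, and sum to at most $\int_0^T s^{\alpha+\epsilon-1}\,ds=T^{\alpha+\epsilon}/(\alpha+\epsilon)$. Also $\|u-v\|_p\le(U-L)M^{1/p}$. Take expectations in Lemma 1:
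$$
T-\mathbf E[N^T(a^\dagger)]\le\frac B\gamma MT^{1-\epsilon},\qquad \mathbf E[C^T]\le\eta(U-L)M^{1/p}\Big(\frac B\gamma MT^{1-\epsilon}+\frac{T^{\alpha+\epsilon}}{\alpha+\epsilon}\Big).\qquad∎
$$

**Remark (Comparison with the original proof).** In [4], each theorem has its own structural lemma and its own derivation. For the interior design, our argument is the same in substance, and the saving is that it needs no separate treatment. The main saving is in the boundary design. There, displays (11)–(14) of [4] move a player's deviations to the last rounds, compare two power sums with integrals, and apply Bernoulli's inequality. In our notation, the outcome is
$$
\sum_{t=1}^T w_t\,x_i(a^t)\ge w_T\sum_{t=1}^T x_i(a^t)-\frac1{\alpha+\epsilon}.
$$
The termwise bound $w_t\ge w_T$ gives this without the last term. Our bound on non-target rounds is therefore smaller than the explicit bound of [4] by $MT^{1-\alpha-\epsilon}/(\alpha+\epsilon)$.

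**Remark (Zero-sum games).** Since $\sum_i(x_i-\bar x)=0$, formula (2) also recovers the fact from [4] that $\ell^t$ is zero-sum whenever $u$ and $v$ each sum to zero.

Choosing $\epsilon=(1-\alpha)/2$ balances the two powers of $T$ in Theorem 2. With $\alpha=1/2$ we obtain the rates stated in [4] for EXP3.P.

**Corollary 1.** Against EXP3.P players, Algorithm 1 has $O(MT^{1/2})$ expected non-target rounds and expected cost $O(\eta M^{1+1/p}T^{1/2})$. For Algorithm 2 with $\epsilon=1/4$, the same bounds hold with $T^{3/4}$ in place of $T^{1/2}$.

### 4.4 Discrete Design

The rest of the paper is not needed for Theorems 1 and 2.

For games in which intermediate losses have no meaning, [4] rounds the output of Algorithm 2 at random. Each entry $\ell_i^t(a)$ is replaced by a variable $\hat\ell_i^t(a)\in\{L,U\}$ with mean $\ell_i^t(a)$. We take the rounding to use fresh private coins in each round. In [4] this design is evaluated by simulation. (Han et al. [2] study a different discrete problem, that of installing an equilibrium in a single fixed game.) The proof of Lemma 1 supplies a guarantee and also shows its limit.

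**Proposition 1.** Suppose that Assumptions 1 and 2 hold for the games $\hat\ell^t$.

1. For every target, $\mathbf E[N^T(a^\dagger)]=T-O(MT^{1-\epsilon})$.
2. If $u\in\{L,U\}^M$, then $\mathbf E[C^T]=O(M^{1+1/p}T^{1-\epsilon}+MT^{\alpha+\epsilon})$.
3. If some $u_i$ lies in $(L,U)$ and the cost per round is $\|\ell^o(a^t)-\hat\ell^t(a^t)\|_p$, then $\mathbf E[C^T]=\Omega(T)$.

*Proof.* The profile $a^t$ is independent of the coins of round $t$. Hence
$$
\mathbf E\big[\hat\ell_i^t(a^t)-\hat\ell_i^t(a_i^\dagger,a_{-i}^t)\big]=\gamma w_t\,\mathbf E[x_i(a^t)].
$$
Summing over $i$ and $t$ as before gives (3) in expectation, and part 1 follows.

In part 2, each difference $\hat\ell_i^t(a^\dagger)-u_i$ has a fixed sign, so
$$
\mathbf E\|\hat\ell^t(a^\dagger)-u\|_p\le\mathbf E\|\hat\ell^t(a^\dagger)-u\|_1=w_t\|u-v\|_1\le w_tM(U-L).
$$
Thus (4) holds in expectation with $M(U-L)$ in place of $\|u-v\|_p$.

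In part 3, every target round costs at least $\min\{u_i-L,\,U-u_i\}>0$, and by part 1 the expected number of such rounds is $T-o(T)$. ∎

### 4.5 Thresholding the Redesigned Game

Another variant in [4] replaces $\ell_i^t(a)$ by $\min\{\ell_i^t(a),\ell_i^o(a)\}$ when $a_i=a_i^\dagger$, and by $\max\{\ell_i^t(a),\ell_i^o(a)\}$ otherwise. The losses stay in $[L,U]$. The gain from switching to $a_i^\dagger$ can only grow. Each coordinate of $\ell^t(a^\dagger)$ either stays as it was or becomes $u_i$, so its distance from $u_i$ does not increase. The proof of Lemma 1 uses nothing else, so Theorems 1 and 2 hold for the thresholded designs with the same constants.

## 5 Examples

The algorithms are those simulated in [4], so we report no new experiments. We instead work out Lemma 1 for two of the games used there, with $\eta=p=1$.

### 5.1 Volunteer's Dilemma

Let $M=3$ and $[L,U]=[-1,10]$, and let the target be that everyone volunteers, so $u=0$. With $\rho=1$, the interior design is $\ell_i=x_i-\bar x$. In words, each player who declines pays a fine of $1$, and the fines are shared equally among all three. Here $\gamma=2/3$, and (3) reads
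$$
T-N^T(a^\dagger)\le\tfrac32\big(R_1^T+R_2^T+R_3^T\big).
$$
Equality holds if no two players ever decline in the same round.

### 5.2 Rock-Paper-Scissors

Let $[L,U]=[-1,1]$ and $a^\dagger=(\text{Rock},\text{Paper})$, so $u=(1,-1)$ is on the boundary. With $v=0$ and $\rho=1$, formula (2) becomes $\ell_1^t=-\ell_2^t=1-w_t+w_t(x_1-x_2)/2$. For $\alpha=1/2$ and $\epsilon=1/4$, every sequence of plays satisfies
$$
T-N^T(a^\dagger)\le2T^{1/4}\big(R_1^T+R_2^T\big),\qquad C^T\le8T^{1/4}\big(R_1^T+R_2^T\big)+\tfrac83T^{3/4}.
$$
This target falls under part 2 of Proposition 1, which accounts for the success of the discrete design observed in [4]. A tied target such as (Rock, Rock) falls under part 3.

## 6 Conclusion and Future Work

Both game redesign theorems of Ma, Wu and Zhu follow from two facts about formula (2). A non-target round adds at least $\gamma w_T$ to the players' total regret, and a target round costs the designer at most $\eta w_t\|u-v\|_p$. We have not addressed whether another design can improve on the cost $T^{(1+\alpha)/2}$ for boundary targets. Ma and Zhou [5] raise the corresponding question for a single bandit learner.
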